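\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bt}{{\bf t}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bD}{{\bf D}}
\newcommand{\eps}{{\bm\epsilon}}

\begin{document}

\title{PnP on Arbitrary Scenes: A Sharp Iterated-Logarithm Limit for Cameras with Bounded Field of View}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical guarantees for Perspective-n-Point (PnP) solvers such as CPnP are asymptotic and require a nondegenerate scene. We determine the best reprojection guarantee that holds for all scenes, assuming a calibrated camera, a bounded field of view, and i.i.d.\ Gaussian image noise of variance $\sigma^2$. The Cram\'er--Rao bound predicts a total squared reprojection error of $6\sigma^2$. We show that, for fixed $\sigma$, the minimax error on the worst scene of $n$ points is $(2+o(1))\sigma^2\log\log n$. The lower bound holds even on noncritical scenes. The constant $2$ is attained by an estimator of the image points that knows $\sigma$, and the maximum likelihood (ML) pose is within a factor $4+o(1)$ of this value. The order $\log\log n$ is also the threshold for the image separation that guarantees consistency of the ML pose. Estimators that ignore the Euclidean structure of the scene, such as the bias-elimination stage of CPnP, have worst-case error at least $(2-o(1))\sigma^2\log n$. Finally, given a bound $\kappa$ on the depth ratio, we attain the optimal order with $O(n\log\kappa)$ arithmetic operations and $O(\log\kappa)$ optimization problems of fixed size.
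\end{abstract}

\section{Introduction}
The Perspective-n-Point (PnP) problem asks for the pose of a calibrated camera from $n$ known 3D points and their noisy projections. A single image can supply thousands of correspondences, so it matters how the error behaves as $n$ grows. Zeng, Chen, Mu, Shi, and Wu~\cite{cpnp} addressed this question with CPnP. Their solver relaxes the rotation constraint, removes the bias of the resulting linear estimate, and refines it by Gauss--Newton steps. It is $\sqrt n$-consistent if the limiting distribution of the points does not concentrate on a critical set.

This guarantee concerns one limiting scene and one pose. It gives no bound for a finite scene that is nearly planar, is nearly collinear, or spans a wide range of depths. The pose error cannot be bounded over all scenes, since some scenes do not determine the pose. The reprojection error, measured against the noise-free image, has no such obstruction. If the Jacobian ${\bf H}$ of the image with respect to the pose has full rank, the Cram\'er--Rao bound (CRB) for the total squared reprojection error is
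\[
\sigma^2\,{\rm tr}\big({\bf H}({\bf H}^\top{\bf H})^{-1}{\bf H}^\top\big)=6\sigma^2,
\]
whatever the scene. One might therefore expect a good solver to achieve $O(\sigma^2)$ on every scene and at every pose.

In this paper, we show that this is impossible, and we find the amount by which it fails. The obstruction is a straight edge seen end-on from close range. Our main technical step shows that no scene is worse. If two cameras at very different distances see almost the same image, then the points near the closer camera lie close to a twisted cubic. Along that curve, the problem becomes one-dimensional.

For Gaussian noise and a bounded field of view, our contributions are as follows.
($i$) The worst-case minimax error is $(2+o(1))\sigma^2\log\log\min(n,\kappa)$, where $\kappa\le\infty$ bounds the depth ratio.
($ii$) The maximum likelihood (ML) pose attains this order for every scene, every $n\ge16$, and every noise level. For finite $\kappa$, so does a solver making $O(\log\kappa)$ passes over the data.
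($iii$) The ML pose is consistent once the squared image separation of wrong poses exceeds a constant times $\sigma^2\log\log n$, and no smaller order suffices.
($iv$) Discarding the rotation constraint raises the worst-case error to order at least $\sigma^2\log n$, regardless of how the bias is removed.

Since $\log\log n$ is small at any realistic size, the upper bounds say that geometry has almost no effect on the attainable reprojection accuracy. The lower bounds show that the remaining effect cannot be removed.

\section{Related Works}
EPnP~\cite{epnp} made linear-time PnP solvers widely used, and CPnP~\cite{cpnp} added consistency. FUSE-PnPL~\cite{fuse} treats points and lines and attains the CRB asymptotically under identifiability and regularity conditions. Henry and Christian~\cite{odlt} derived statistically motivated weights for the direct linear transform. PnP*~\cite{pnpstar} certifies the global ML solution on noncritical scenes when the noise is small enough. To our knowledge, no earlier work gives an error bound that is uniform over scenes together with a matching lower bound. Our lower bound is compatible with asymptotic efficiency at a fixed regular pose, because its hard poses approach the scene as $n$ grows.

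The closest statistical result is due to Gao, Han, and Zhang~\cite{ghz}. They proved that estimating a sequence with one jump has minimax risk of order $\sigma^2\log\log n$. Our straight-edge example adapts their dyadic construction. The constant in $2\log M$, for $M$ orthogonal alternatives, is classical~\cite{johnstone}. Wu~\cite{wu} showed that consistency in nonlinear regression requires the separation between parameter values to diverge.

The upper bounds use several known ideas. The twisted cubic is the critical curve of camera resectioning~\cite{buchanan,hz}. Peeling off small representative subsets to bound a sum of sensitivities is due to Varadarajan and Xiao~\cite{vx}. We also use Gaussian sample cloning~\cite{nemirovski}, the relation between mutual information and mean squared error~\cite{gsv}, and instrumental variables~\cite{iv}. The new ingredient is a bound on the number of distinguishable images near a given one, valid for every scene.

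\section{Problem Formulation}
{\bf Notations:} A superscript $o$ marks a true value. Norms are Euclidean and logarithms are natural unless indicated. The letters $c,C$ denote positive constants that depend only on the field-of-view parameter $L$ below and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

A scene is a list of known points $\bp_1,\ldots,\bp_n\in\mathbb R^3$, with $n\ge16$. We use normalized image coordinates. For a pose $\theta=(\bR,\bt)\in{\rm SO}(3)\times\mathbb R^3$, the depths and projections are
\[
z_i(\theta)={\bf e}_3^\top(\bR\bp_i+\bt),\qquad
f_i(\theta)=\frac{{\bf E}(\bR\bp_i+\bt)}{z_i(\theta)},
\]
where ${\bf E}=[{\bf e}_1~{\bf e}_2]^\top$. The stacked vector $f(\theta)\in\mathbb R^{2n}$ is the \emph{image} of $\theta$. We observe $\bq=f(\theta^o)+\eps$.

\begin{assumption}
The noise satisfies $\eps\sim\mathcal N(0,\sigma^2{\bf I}_{2n})$ with $\sigma>0$.
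\end{assumption}

Fix $L\in(0,\infty)$ and let $\kappa\in[16,\infty]$. A pose is \emph{admissible} if, for all $i,j$,
\[
z_i(\theta)>0,\qquad \|f_i(\theta)\|\le L,\qquad z_i(\theta)\le\kappa z_j(\theta).
\]

\begin{assumption}
The true pose $\theta^o$ is admissible.
\end{assumption}

Both assumptions hold throughout. With $\kappa=\infty$, the second says only that the points are in view. Put
\[
\Lambda=\sqrt{1+L^2},\qquad N=\min(n,\kappa),\qquad \ell=\log\log N\ge1 .
\]
Let $J(\theta)=\|\bq-f(\theta)\|^2$. Its infimum over admissible poses need not be attained, so we call any admissible pose whose cost is within $\sigma^2$ of the infimum an \emph{ML pose}. Define
\[
\mathcal R=\sup_{\rm scenes}\ \inf_{\hat f}\ \sup_{\theta^o\ {\rm admissible}}\mathbb E\|\hat f-f(\theta^o)\|^2 .
\]
Here $\hat f$ is any $\mathbb R^{2n}$-valued estimator, and it may depend on the scene, $L$, $\kappa$, and $\sigma$. A pose estimate $\hat\theta$ is covered by taking $\hat f=f(\hat\theta)$.

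\begin{theorem}\label{main}
(a) For all $n,\kappa,\sigma$, we have $\mathcal R\le\sigma^2(2\ell+C\log(2\ell))$.

(b) For fixed $\sigma$, we have $\mathcal R\ge(2-o(1))\sigma^2\ell$ as $N\to\infty$. If $\kappa\ge n$, this lower bound holds on every scene consisting of the $m=\lceil n/2\rceil$ points $(j/m){\bf e}_3$, $1\le j\le m$, and $n-m$ arbitrary points of
\[
\mathcal B=\{\bp:\ 1\le{\bf e}_3^\top\bp\le2,\ \|{\bf E}\bp\|\le L\,{\bf e}_3^\top\bp/2\}.
\]
\end{theorem}

The points in $\mathcal B$ may fill this solid region evenly. Hence the noncriticality assumption of~\cite{cpnp} does not remove the iterated logarithm. Parts (a) and (b) are proved in Appendices~\ref{app:two} and~\ref{app:lower}.

\section{Upper Bounds: Guarantees for Every Scene}
We first show that depths are described by a direction and one scale. We then bound the number of scales that matter, and apply this bound to the ML pose and to a fast solver.

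\subsection{Depth Profiles}
A pose has center $\bc=-\bR^\top\bt$ and axis ${\bf r}_3=\bR^\top{\bf e}_3$. Thus $z_i={\bf r}_3^\top(\bp_i-\bc)$, and admissibility gives $\|\bp_i-\bc\|\le\Lambda z_i$. For a unit vector $\ba$, let $\bp_*$ be a scene point minimizing $\ba^\top\bp_i$, and set
\[
s_i=\ba^\top(\bp_i-\bp_*)\ge0,\qquad \delta=\delta(\theta)=\ba^\top(\bp_*-\bc).
\]
If $\theta$ is admissible and $\|{\bf r}_3-\ba\|\le\tau/\Lambda$ with $\tau\le1/2$, then
\begin{equation}\label{profile}
|s_i+\delta-z_i|\le\tau z_i .
\end{equation}
In particular, $\delta>0$ and
\begin{equation}\label{rough}
\tfrac23(s_i+\delta)\le z_i\le2(s_i+\delta).
\end{equation}
Given a reference pose $\theta_0$, write $\bD(\theta)=f(\theta)-f(\theta_0)$. The expression
\begin{equation}\label{linear}
z_i(\theta)\bD_i(\theta)=\big({\bf E}-f_i(\theta_0){\bf e}_3^\top\big)(\bR\bp_i+\bt)
\end{equation}
is linear in $[\bR~\bt]$. The vector $(z_i\bD_i)_{i\le n}$ therefore lies in a subspace $V$ of dimension at most $12$ that does not depend on $\theta$.

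\subsection{Counting Nearby Images}
The numbers $s_i$ may occupy $n$ different scales, so discretizing $\delta$ gives only a risk of order $\sigma^2\log n$. The next lemma supplies the improvement.

\begin{lemma}\label{envelope}
Let $\mathcal G$ be a finite set of admissible poses whose axes are within $1/(2\Lambda)$ of $\ba$ and whose images are within distance $r$ of one another. Let $\theta_0$ minimize $\delta$ over $\mathcal G$. There are numbers $W_i$ such that $\|\bD_i(\theta)\|\le W_i$ for all $\theta\in\mathcal G$ and all $i$, and
\[
\textstyle\sum_iW_i^2\le Cr^2\log n .
\]
\end{lemma}

\begin{lemma}\label{cover}
For $0<\tau\le1$, any set of admissible images of diameter at most $r$ contains a $\tau r$-net with at most $(C/\tau)^{30}\log N$ elements.
\end{lemma}

Appendices~\ref{app:env} and~\ref{app:cover} contain the proofs. The constant $2$ in Theorem~\ref{main} relies on $\log N$ appearing to the first power.

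\subsection{The Maximum Likelihood Pose}
\begin{theorem}\label{ml}
For every scene and every $x\ge0$, the following holds with probability at least $1-e^{-x}$. Every admissible $\theta$, with $\bD=f(\theta)-f(\theta^o)$, satisfies
\begin{equation}\label{cost}
\big|J(\theta)-J(\theta^o)-\|\bD\|^2\big|\le\tfrac12\|\bD\|^2+C\sigma^2(\ell+x),
\end{equation}
and every ML pose $\hat\theta$ satisfies
\begin{equation}\label{mlbound}
\|f(\hat\theta)-f(\theta^o)\|\le\sigma\big(\sqrt{8(\ell+x)}+C\big).
\end{equation}
\end{theorem}

See Appendix~\ref{app:ml} for the proof. Integrating~\eqref{mlbound} bounds the risk of the ML pose by $(8+o(1))\sigma^2\ell$ as $N\to\infty$. For bounded $\kappa$ the risk is $O(\sigma^2)$, even on critical scenes.

\subsection{A Solver with $O(\log\kappa)$ Passes}
Suppose that $\kappa<\infty$ and that the points do not all coincide. Let $\gamma=1/(20\Lambda)$, and let $\ba$ range over a fixed finite $\gamma$-net of the unit sphere. Put $S=\max_i\|\bp_i-\bp_*\|$, and let $\lambda$ range over the values $2^{-k}S$ with $0\le k\le\lceil\log_2(4\Lambda\kappa)\rceil$. The \emph{cell} of $(\ba,\lambda)$ is the set of poses with
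\[
\|{\bf r}_3-\ba\|\le\gamma,\qquad\|\bp_*-\bc\|\le2\Lambda\delta,\qquad\lambda\le\delta\le2\lambda,
\]
where the last inequality is omitted if $\lambda=S$.

Set $\omega_i=\lambda/(s_i+\lambda)$. Let $\Pi$ be the orthogonal projection onto the space $U$ of vectors $(\omega_i^2Q(\bp_i))_i$, where $Q:\mathbb R^3\to\mathbb R^2$ is a polynomial of degree at most two. Then $\dim U\le20$. Define
\begin{equation}\label{K}
K(\theta)=\Big\|\Pi\Big(\frac{\omega_i}{\delta(\theta)}({\bf E}-\bq_i{\bf e}_3^\top)(\bR\bp_i+\bt)\Big)_{i\le n}\Big\| .
\end{equation}
The function $\delta^2K^2$ is a quadratic form in $[\bR~\bt]$, and its coefficients take $O(n)$ operations to compute. Minimizing $K$ over a cell is then a semialgebraic problem whose size does not depend on $n$.

\begin{algorithm}
\caption{Pose estimation on an arbitrary scene}\label{alg}
\begin{algorithmic}[1]
\Statex {\bf Input:} $(\bp_i,\bq_i)_{i=1}^n$, $L$, $\kappa$, and a tolerance in $(0,\sigma]$.
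\Statex {\bf Output:} a pose $\hat\theta$.
\State Keep the pairs $(\ba,\lambda)$ for which $\|\bp_i-\bp_*\|\le8\Lambda(s_i+\lambda)$ for all $i$;
\State On each kept cell, minimize~\eqref{K} to within the tolerance;
\State Return the candidate with the smallest $J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{solver}
Algorithm~\ref{alg} uses $O(n\log\kappa)$ arithmetic operations and $O(\log\kappa)$ semialgebraic minimizations of fixed size. For every $x\ge0$, with probability at least $1-2e^{-x}$,
\[
\|f(\hat\theta)-f(\theta^o)\|^2\le C\sigma^2(\ell+x).
\]
\end{theorem}

This is proved in Appendix~\ref{app:solver}.

\section{Lower Bounds: Three Hard Scenes}
This section describes the constructions. Appendix~\ref{app:lower} gives the details and proofs.

\subsection{A Straight Edge}
Place points at $(j/m){\bf e}_3$ for $1\le j\le m$. Under the pose $({\bf I},[a~0~d/m]^\top)$, the first image coordinate of point $j$ is $am/(j+d)$. As $d$ runs through powers of two, these images point in about $\log n$ weakly correlated directions. For small $d$, the cameras are so close together that the rest of the scene cannot tell them apart. This yields Theorem~\ref{main}(b).

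\subsection{A Scene That Misleads Maximum Likelihood}
The same edge limits the recovery of the pose itself. Measure the pose error by $\|\bR-\bR^o\|_{\rm F}+\|\bt-\bt^o\|$. For a sequence of scenes indexed by $n$, let $\Delta_n(\eta)$ be the infimum of $\|f(\theta)-f(\theta^o)\|^2$ over admissible poses with error at least $\eta$.

\begin{theorem}\label{threshold}
Let $\kappa=\infty$ and fix $\sigma$.

(a) If $\liminf_n\Delta_n(\eta)/(\sigma^2\log\log n)>8$ for every $\eta>0$, then every sequence of ML poses is consistent.

(b) Let $b_n\to\infty$ be integers with $b_n=o(\log\log n)$. There are a pose $\theta^o$ and scenes with $\liminf_n\Delta_n(\eta)/b_n>0$ for every $\eta>0$ on which a consistent estimator exists, but every ML pose has error above a fixed positive constant with probability tending to one.
\end{theorem}

Thus the information need not grow in proportion to $n$, as it does in~\cite{cpnp}. In part (b), the consistent estimator simply ignores the edge. Adding correctly matched points with correctly modeled noise can therefore destroy the consistency of ML.

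\subsection{A Scene That Penalizes Relaxation}
Call an estimator $\hat f$ \emph{affine invariant} if its output is unchanged when one invertible affine map is applied to all the $\bp_i$. This is the natural symmetry of fitting a general $3\times4$ camera matrix.

The image predicted by the bias-eliminated solution of~\cite{cpnp}, before projection onto ${\rm SO}(3)$, has this property. Indeed, an affine map of the points multiplies the matrices ${\bf A}$ and ${\bf G}$ of that paper on the right by the same invertible matrix. The variance estimate is unchanged, and the fitted camera is composed with the inverse map.

\begin{theorem}\label{affine}
Fix $\sigma$ and let $\kappa\ge3n^3$. As $n\to\infty$, every affine invariant estimator has risk at least $(2-o(1))\sigma^2\log n$ for some scene and some admissible pose.
\end{theorem}

The theorem applies to the relaxed stage only. It shows that any method of optimal order must use the Euclidean structure.

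\section{Conclusion}
For a bounded field of view and Gaussian noise, the worst-case minimax reprojection risk of PnP is $(2+o(1))\sigma^2\log\log\min(n,\kappa)$. A straight edge forces this value, and no critical configuration exceeds it. The same order governs the consistency of ML, whereas affine invariant estimators can incur $\sigma^2\log n$. For estimators required to return a pose, we have located the leading constant only between $2$ and $8$. Algorithm~\ref{alg} has been analyzed but not implemented, and we have not optimized the constants $C$.

\appendices
\section{The envelope of nearby images}\label{app:env}
We begin with a one-dimensional statement.

\begin{lemma}\label{rational}
Let $\mu_1,\ldots,\mu_m>0$. There are weights $w_i$ with $\sum_iw_i^2\le C(1+\log m)$ such that $|u_i|\le w_i\|\bu\|$ whenever $u_i=P(\mu_i)/(\mu_i+\beta)$, where $\beta>0$ and $P$ is a real polynomial of degree at most five.
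\end{lemma}

\begin{proof}
We claim that every nonempty index set $I$ has a subset $T$ of at most $55$ elements such that $\max_I|u_i|\le161\max_T|u_i|$ for all $P$ and $\beta$.

Subtract $\min_I\mu_i$ from the $\mu_i$ and add it to $\beta$, so that the minimum is zero. Put an index attaining it into $T$. Divide the positive values into shells $[2^k,2^{k+1})$. From each of the nine highest nonempty shells (all of them, if there are fewer), add six points maximizing the absolute Vandermonde determinant. If a shell has fewer than six distinct values, add one index for each value.

Suppose that $|u_i|\le1$ on $T$. At the points of a selected shell, the Lagrange polynomials of the chosen nodes are bounded by one, and $\mu+\beta$ varies by a factor of at most two. Hence $|u_i|\le12$ there.

Now let $\mu>0$ lie below the nine shells. Take nodes $y_1,\ldots,y_5$ of $T$ from alternate shells. Then $|y_j-y_k|\ge y_k/2$ for $j\ne k$, and $|\mu-y_k|\le y_k$. Their Lagrange polynomials are thus at most $2^4$ in absolute value at $\mu$. Write $P(y)=P(0)+yQ(y)$. We have $|P(0)|\le\beta$ and
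\[
|Q(y_j)|\le(y_j+2\beta)/y_j\le1+2\beta/\mu .
\]
Interpolation gives $|Q(\mu)|\le80(1+2\beta/\mu)$, so $|P(\mu)|\le161(\mu+\beta)$. This proves the claim.

Remove such a set $T_1$ from all the indices, then a set $T_2$ from the remainder, and so on. If $i\in T_k$, each of $T_1,\ldots,T_k$ contains an entry of size at least $|u_i|/161$. We may therefore take $w_i=161/\sqrt k$.
\end{proof}

Applied to each coordinate, the lemma also holds for vector-valued $P$.

\begin{proof}[Proof of Lemma~\ref{envelope}]
Let $\theta_1$ maximize $\delta$ over $\mathcal G$. Write $\delta_k=\delta(\theta_k)$ and $z_i^k=z_i(\theta_k)$ for $k=0,1$. Call $i$ \emph{far} if $s_i+\delta_0>\delta_1/8$, and \emph{near} otherwise. Fix $\theta\in\mathcal G$, with depths $z_i$ and scale $\delta\in[\delta_0,\delta_1]$.

\emph{Far points.} Here $s_i+\delta_0\le s_i+\delta\le9(s_i+\delta_0)$. By~\eqref{rough}, the vectors $\bu_i=z_i\bD_i/(s_i+\delta_0)$ satisfy $\|\bu_i\|\asymp\|\bD_i\|$. By~\eqref{linear}, their stack over the far indices lies in a fixed space of dimension at most $12$. If $({\bf b}^k)_k$ is an orthonormal basis of that space, then
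\[
\|\bD_i\|^2\le Cr^2\textstyle\sum_k\|{\bf b}^k_i\|^2=:W_i^2 .
\]
These $W_i^2$ sum to at most $Cr^2$.

\emph{Near points.} Put $\mu_i=z_i^0/z_i^1$ and $\beta=\delta/\delta_1$. From~\eqref{rough},
\begin{equation}\label{near}
\mu_i\le\tfrac12,\quad z_i^0\le3z_i,\quad z_i^1\asymp\delta_1,\quad z_i\asymp\delta_1(\mu_i+\beta).
\end{equation}
Use the camera frame of $\theta_0$ as the world frame, and write $\theta=(\bR,\bt)$ and $\theta_1=(\bR_1,\bt_1)$ in it. Define vectors in $\mathbb R^3$ by
\[
\bx_i=(f_i(\theta_0),1),\quad\bx_i'=(f_i(\theta),1),\quad{\bf d}_i=(\bD_i(\theta_1),0).
\]
Then $\bp_i=z_i^0\bx_i$ and $\bR_1\bp_i+\bt_1=z_i^1(\bx_i+{\bf d}_i)$. Consequently $({\bf I}-\mu_i\bR_1)\bx_i+{\bf d}_i=\bt_1/z_i^1$. With $\by(\mu)=({\bf I}-\mu\bR_1)^{-1}\bt_1$, this reads
\[
\by(\mu_i)/z_i^1=\bx_i+\bh_i,\qquad\|\bh_i\|\le2\|{\bf d}_i\|\le4L .
\]
Thus $\mu_i\by(\mu_i)=\bp_i+z_i^0\bh_i$, which places $\bp_i$ close to the (possibly degenerate) twisted cubic $\mu\mapsto\mu\by(\mu)$. It follows that
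\begin{align*}
\bv_i&:=\frac{\by(\mu_i)\times(\mu_i\bR\by(\mu_i)+\bt)}{z_i^1z_i}\\
&=(\bx_i+\bh_i)\times\big(\bx_i'+(z_i^0/z_i)\bR\bh_i\big).
\end{align*}
Hence $\|\bv_i-\bx_i\times\bx_i'\|\le C\|{\bf d}_i\|$. Since $\bx_i'-\bx_i=(\bD_i,0)$, we also have $\|\bD_i\|\le\|\bx_i\times\bx_i'\|\le\Lambda\|\bD_i\|$. Therefore
\begin{equation}\label{compare}
\|\bv\|\le Cr,\qquad\|\bD_i\|\le\|\bv_i\|+C\|{\bf d}_i\| .
\end{equation}

The cubic polynomial $\chi(\mu)=\det({\bf I}-\mu\bR_1)$ lies in $[1/8,27/8]$ for $0\le\mu\le1/2$, and $\chi\by$ is a polynomial of degree at most two. So
\[
P=\delta_1^{-2}\,(\chi\by)\times(\mu\bR\chi\by+\chi\bt)
\]
has degree at most five. By~\eqref{near}, $\|\bv_i\|\asymp\|P(\mu_i)\|/(\mu_i+\beta)$. The $\mu_i$ do not depend on $\theta$, so Lemma~\ref{rational} gives $\|\bv_i\|\le Cw_ir$ with weights common to all of $\mathcal G$. By~\eqref{compare} we may take $W_i=C(w_ir+\|{\bf d}_i\|)$, whose squares sum to at most $Cr^2\log n$.
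\end{proof}

\section{The covering bound}\label{app:cover}
\begin{proof}[Proof of Lemma~\ref{cover}]
Let $\tau\le1/2$. It suffices to cover each finite subset by $(C/\tau)^{30}\log N$ balls of radius $C\tau r$. This bounds the size of separated subsets, and a maximal separated subset is the required net after rescaling $\tau$.

Split the poses into $C\tau^{-2}$ groups, each with axes within $\tau/\Lambda$ of a unit vector $\ba$. Fix a group and take $\theta_0$ as in Lemma~\ref{envelope}. We show that each $\bD(\theta)$ is within $C\tau r$ of one of $C\tau^{-4}\log N$ subspaces of dimension at most $24$. The ball of radius $r$ in such a subspace is covered by $(3/\tau)^{24}$ balls of radius $\tau r$, so this proves the lemma.

We use the following consequence of~\eqref{profile} and~\eqref{linear}. Suppose that $(s_i+\delta)/\zeta_i=b(1+O(\tau))$ on some index set, with $b$ independent of $i$. Then, on that set, $\bD(\theta)$ is within $C\tau r$ of the subspace $V/\zeta=\{(\bg_i/\zeta_i)_i:\bg\in V\}$.

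\emph{Case $N=\kappa$.} Let $\bar s=\max_is_i$. By~\eqref{rough}, $\delta\ge\bar s/(3\kappa)$. If $\delta\ge\bar s/\tau$, use $\zeta_i=1$. Otherwise round $\delta$ to a power $\delta'$ of $1+\tau$ and use $\zeta_i=s_i+\delta'$. At most $C\tau^{-1}\log(\kappa/\tau)$ subspaces occur.

\emph{Case $N=n$.} Give the value $s_i$ the mass $W_i^2$. Place a mark at zero and scan the values upward. Place a new mark whenever the mass accumulated since the previous mark exceeds $\tau^2r^2$. There are at most $C\tau^{-2}\log n$ marks. Each open gap, including the final unbounded one, has mass at most $\tau^2r^2$.

If $\delta$ is within a factor $1/\tau$ of a positive mark, round it as above. This requires at most $C\tau^{-2}$ subspaces per mark. Otherwise $\delta$ lies in a gap $(s_-,s_+)$ with $s_-<\tau\delta$ and $s_+>\delta/\tau$. Use $\zeta_i=1$ on $\{s_i\le s_-\}$ and $\zeta_i=s_i$ on $\{s_i\ge s_+\}$. On the remaining indices, $\bD(\theta)$ has norm at most $\tau r$. The direct sum of the two restricted subspaces has dimension at most $24$ and depends only on the gap.
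\end{proof}

\section{Error of the maximum likelihood pose}\label{app:ml}
\begin{proof}[Proof of Theorem~\ref{ml}]
For an integer $j\ge1$, consider the differences $\bD=f(\theta)-f(\theta^o)$ with $\theta$ admissible and $\|\bD\|\le j\sigma$. For each $k\ge0$, Lemma~\ref{cover} gives a $2^{-k}\sigma$-net of this set of size at most $(Cj2^k)^{30}e^\ell$. Link each point at level $k\ge1$ to a nearest point at level $k-1$, and link the points at level zero to the origin. These links have lengths at most $2^{1-k}\sigma$ and $j\sigma$, respectively.

Let $H_j=\ell+x+C_1\log(2j)$. A link $\bu$ at level $k$ violates
\[
|\eps^\top\bu|\le\sigma\|\bu\|\sqrt{2(H_j+31k)}
\]
with probability at most $2e^{-H_j-31k}$. For a large constant $C_1$, these probabilities sum to at most $e^{-x}$ over all $j$, $k$, and links.

Suppose that no violation occurs. Put $\rho=\|\bD\|/\sigma$ and take $j=\lfloor\rho\rfloor+1$. Summing along chains whose endpoints approach $\bD$ gives
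\[
|\eps^\top\bD|\le\sigma^2(\rho+C)\sqrt{2H},\quad H=\ell+x+C\log(2+\rho).
\]
Since $J(\theta)-J(\theta^o)=\|\bD\|^2-2\eps^\top\bD$, the arithmetic--geometric mean inequality yields~\eqref{cost}.

An ML pose has $J(\hat\theta)\le J(\theta^o)+\sigma^2$. By~\eqref{cost}, $\rho^2\le C(\ell+x)$, so $\sqrt H\le\sqrt{\ell+x}+C$. Moreover, $\rho^2\le1+2(\rho+C)\sqrt{2H}$, which implies $\rho\le2\sqrt{2H}+C$. This proves~\eqref{mlbound}.
\end{proof}

\section{Attaining the constant two}\label{app:two}
We first bound the risk on a compact set $F\subset\mathbb R^{2n}$ covered by $M$ balls of radius $\sigma$, under noise of variance $\nu^2\ge\sigma^2$. Let $X$ have any prior on $F$, and let $Y$ be its observation. Conditioning on the nearest center gives the mutual information bound
\[
I(X;Y)\le\log M+\sigma^2/(2\nu^2)\le\log M+1/2 .
\]
The derivative of the mutual information with respect to $\nu^{-2}$ is half the Bayes mean squared error~\cite{gsv}. That error is nonincreasing in $\nu^{-2}$, so it is at most $2\nu^2I(X;Y)$. For a compact set of Gaussian means under squared loss, the minimax risk equals the largest Bayes risk~\cite{johnstone}. The minimax risk on $F$ is therefore at most
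\begin{equation}\label{bayes}
\nu^2(2\log M+1).
\end{equation}
By projection, the estimator can be taken to lie in the convex hull of $F$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Draw an independent ${\bm\xi}\sim\mathcal N(0,\sigma^2{\bf I})$. The vectors $\bq'=\bq+\sqrt\ell\,{\bm\xi}$ and $\bq''=\bq-{\bm\xi}/\sqrt\ell$ are independent, with noise variances $(1+\ell)\sigma^2$ and $(1+1/\ell)\sigma^2$.

Choose an ML pose $\tilde\theta$ for $\bq'$ from a fixed countable dense set of admissible poses, and let $Z=\|f(\tilde\theta)-f(\theta^o)\|$. Theorem~\ref{ml} gives $\mathbb EZ^4\le C\sigma^4\ell^4$. It also gives $\mathbb P(Z>r)\le e^{-\ell}$ for $r=C\sigma\ell$.

Let $F$ be the closure of the set of admissible images within $r$ of $f(\tilde\theta)$. By Lemma~\ref{cover}, we may take $\log M\le\ell+C\log(2\ell)$. Apply the estimator of~\eqref{bayes} to $\bq''$. When $Z\le r$, its risk conditional on $\bq'$ is at most $\sigma^2(2\ell+C\log(2\ell))$. When $Z>r$, its error is at most $2Z$. By Cauchy--Schwarz, this event contributes at most $C\sigma^2\ell^2e^{-\ell/2}\le C\sigma^2$. Averaging over ${\bm\xi}$ removes the randomization without increasing the risk.
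\end{proof}

\section{Analysis of the solver}\label{app:solver}
\begin{proof}[Proof of Theorem~\ref{solver}]
There are $O(\log\kappa)$ cells. Each costs $O(n)$ operations and one minimization.

For a pose in a kept cell, $\|\bp_i-\bc\|\le10\Lambda(s_i+\delta)$. Hence $|z_i-s_i-\delta|\le(s_i+\delta)/2$. Such a pose is admissible for the parameters $(20\Lambda,C\kappa)$. Its normalized depths $\zeta_i=z_i/\delta$ satisfy $\omega_i\zeta_i\asymp1$. This includes the cell with $\lambda=S$, because $s_i\le S$.

The true pose lies in a kept cell. Indeed, choose $\ba$ within $\gamma$ of its axis. By~\eqref{rough},
\[
\|\bp_i-\bc^o\|\le2\Lambda(s_i+\delta^o),\qquad S\le2\Lambda\max_iz_i^o\le4\Lambda\kappa\delta^o .
\]
So $\theta^o$ belongs to the cell of some grid value $\lambda$. If $\lambda=S$, this cell is kept trivially. Otherwise $\|\bp_i-\bp_*\|\le2\Lambda(s_i+2\delta^o)\le8\Lambda(s_i+\lambda)$, so it is again kept.

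Work in that cell, with $\bD=f(\theta)-f(\theta^o)$ and with products taken pointwise. Then $K(\theta)=\|\Pi(\omega\zeta(\bD-\eps))\|$. The quantity $\zeta_i\zeta_i^o\bD_i$ is a polynomial of degree at most two in $\bp_i$, so $\bu=\omega^2\zeta\zeta^o\bD$ belongs to $U$. Since $\bu^\top(\omega\zeta\bD)\ge c\|\bD\|^2$ and $\|\bu\|\le C\|\bD\|$,
\[
\|\Pi(\omega\zeta\bD)\|\ge c\|\bD\| .
\]
Let $\Pi'$ project onto the vectors $(\omega_i^3Q(\bp_i))_i$ with $\deg Q\le3$. This space has dimension at most $40$. For any unit vector $\bv\in U$, the vector $\omega\zeta\bv$ lies in it and has norm at most $C$. Thus $\|\Pi(\omega\zeta\eps)\|\le C\|\Pi'\eps\|$ throughout the cell.

The candidate $\theta'$ of this cell has $K(\theta')\le K(\theta^o)+\sigma$. The two bounds give $\|\bD(\theta')\|\le C(\|\Pi'\eps\|+\sigma)$. By the chi-squared tail bound, $\|\bD(\theta')\|^2\le C\sigma^2(1+x)$ with probability at least $1-e^{-x}$. Finally, $J(\hat\theta)\le J(\theta')$. Applying~\eqref{cost} to both poses, with the parameters $(20\Lambda,C\kappa)$, gives the result.
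\end{proof}

\section{Proofs for the hard scenes}\label{app:lower}
The following lemma is a form of the classical single-spike bound.

\begin{lemma}\label{spike}
Fix $\eta\in(0,1)$, let $M\to\infty$, and put $\rho=(1-\eta)\sigma\sqrt{2\log M}$. Suppose that $\bh_1,\ldots,\bh_M$ satisfy $\|\bh_k\|=(1+o(1))\rho$ uniformly, and that
\[
\textstyle\sum_k(\bg^\top\bh_k)^2\le C\rho^2\|\bg\|^2\quad\text{for all }\bg .
\]
For any vector $f_*$, every estimator has risk at least $(1-\eta-o(1))\rho^2$ at one of the means $f_*+\bh_k$.
\end{lemma}

\begin{proof}
Put $\bg=\hat f-f_*$, and let $E_k$ be the event $\|\bg-\bh_k\|^2\le(1-\eta)\|\bh_k\|^2$. On $E_k$, we have $\bg\ne0$ and $\bg^\top\bh_k\ge\sqrt\eta\,\|\bg\|\|\bh_k\|$. Hence at most $C/\eta$ of these events occur together. Under the mean $f_*$, some $E_k$ has probability at most $C/(\eta M)$. By the Neyman--Pearson lemma, its probability under the mean $f_*+\bh_k$ is at most
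\[
\Phi\big(\Phi^{-1}(C/(\eta M))+\|\bh_k\|/\sigma\big),
\]
where $\Phi$ is the standard normal distribution function. The argument equals $-(\eta+o(1))\sqrt{2\log M}$, so the probability tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take the edge points $(j/m){\bf e}_3$. For an integer $1\le d\le m$, the vector $((j+d)^{-1})_{j\le m}$ has squared norm at least $1/(4d)$. Let $\bv_d$ be its normalization, placed in the first image coordinates of the edge points. For $d'=2^kd\le m$ with $k\ge1$, comparison with an integral gives
\begin{equation}\label{corr}
0\le\bv_d^\top\bv_{d'}\le4\sqrt{dd'}\,\frac{\log(d'/d)}{d'-d}\le8k\,2^{-k/2}.
\end{equation}
Over powers of two, the Gram matrix thus has bounded row sums. Hence $\sum_d(\bg^\top\bv_d)^2\le C\|\bg\|^2$.

Given $\rho$, choose $a$ so that the edge has image $\rho\bv_d$ under $\theta_d=({\bf I},[a~0~d/m]^\top)$. Then $a\le2\rho\sqrt d/m$, and each edge point projects within $2\rho/\sqrt d$ of the origin. Below, $d\ge n^{1/8}$ and $\rho=O(\sqrt{\log\log n})$, so the edge is in view for large $n$. Let $f_*=f({\bf I},0)$, which vanishes on the edge.

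For general $\kappa$, take $m=n$ and let $d$ run over the powers of two in $[n/\sqrt N,n]$. There are $M\asymp\log N$ of them. The depth ratios are at most $1+\sqrt N\le\kappa$, and Lemma~\ref{spike} applies to $\bh_d=\rho\bv_d$.

For $\kappa\ge n$ and the scene stated in the theorem, use the powers of two in $[n^{1/8},n^{1/4}]$. Again $M\asymp\log N$, and the depth ratios are at most $3m/d\le n$ for large $n$. The translations are $O(n^{-3/4})$. The points of $\mathcal B$ therefore stay in view, and
\[
f(\theta_d)-f_*=\rho\bv_d+O(n^{-1/4})
\]
in norm. The squared remainders sum to $o(1)$ over $d$, so Lemma~\ref{spike} again applies.

In both cases $\log M=\ell+O(1)$, and the risk is at least $(2(1-\eta)^3-o(1))\sigma^2\ell$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Part (a) follows from~\eqref{mlbound} with $x=\sqrt\ell$.

For (b), let $\theta^o=({\bf I},{\bf e}_3)$. Choose six generic points of $\mathcal B$, so that their linear resectioning equations at $\theta^o$ have a one-dimensional kernel~\cite{hz}. Near their true image, the least singular vector of these equations, scaled so that its $3\times3$ block has determinant one, depends continuously on the data. On exact data it returns the pose. So, for each $\eta>0$, the six-point images of poses with error at least $\eta$ are bounded away from the true one.

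Repeat each of the six points $b_n$ times. This gives $\liminf_n\Delta_n(\eta)/b_n>0$. Averaging the repeated observations and solving the equations gives a consistent estimator.

Let the other $m=n-6b_n$ points form the edge. Take the powers $d$ of $2^{20}$ in $[n^{1/8},n^{1/4}]$. By~\eqref{corr}, the $\bv_d$ are at distance at least one from each other. Sudakov's inequality gives $\mathbb E\max_d\eps^\top\bv_d\ge2c\sigma\sqrt\ell$ for large $n$, and the maximum has variance at most $\sigma^2$~\cite{blm}. With probability tending to one, some $d$ therefore has $\eps^\top\bv_d\ge\rho:=c\sigma\sqrt\ell$.

The corresponding pose $\theta_d$ is admissible, as above. In $J(\theta_d)-J(\theta^o)$, the edge contributes $\rho^2-2\rho\,\eps^\top\bv_d\le-\rho^2$. The other points contribute at most $\sum(2L+\|\eps_i\|)^2=O_p(b_n)$. Thus $\inf J-J(\theta^o)\to-\infty$ in probability.

On the other hand, all poses in a fixed small neighborhood of $\theta^o$ have depths in $[1/2,4]$. Applying~\eqref{cost} with $\kappa=16$ shows that $J(\theta)-J(\theta^o)\ge-O_p(1)$ uniformly over the admissible poses there. With probability tending to one, this neighborhood contains no ML pose.
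\end{proof}

\begin{proof}[Proof of Theorem~\ref{affine}]
Let $M=\lfloor n/\log^2n\rfloor$, and take $\rho$ as in Lemma~\ref{spike}. For $\phi_k=2\pi k/M$, put
\[
\ba_k=(\cos\phi_k,\sin\phi_k,0),\qquad{\bf b}_k=(-\sin\phi_k,\cos\phi_k,0).
\]
Divide the $n$ points into $M$ groups of sizes $n_k\ge\lfloor\log^2n\rfloor$. Place group $k$ on the segment from $\ba_k$ to $\ba_k+{\bf e}_3$. With $\gamma=n^{-3}$ and $\alpha_k=\rho/\sqrt{n_k}=o(1)$, define invertible affine maps
\[
T_k(\bp)=\big(\gamma\alpha_k+\gamma^2{\bf b}_k^\top\bp,\ \ \gamma^2{\bf e}_3^\top\bp,\ \ 1+\gamma-\ba_k^\top\bp\big).
\]

Let $\bh_k$ be the image of the scene $(T_k(\bp_i))_i$ under the identity pose. Points of group $k$ have depth $\gamma$ and project to $(\alpha_k,0)+O(\gamma)$. All other points have depth at least $c/n^2$ and project to within $O(1/n)$ of the origin. The depth ratio is at most $3n^3$, so the pose is admissible for large $n$. Moreover, $\bh_k=\rho\bu_k+O(n^{-1/2})$ in norm, where the $\bu_k$ are unit vectors with disjoint supports. The hypotheses of Lemma~\ref{spike} therefore hold.

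An affine invariant estimator is the same function of $\bq$ on all $M$ scenes. Apply the lemma with $f_*=0$, use $\log M=(1-o(1))\log n$, and let $\eta\to0$.
\end{proof}

\end{document}
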